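\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{How many shuffled generalized R\'enyi statistics\\
reveal the underlying distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kevei and Viharos showed that a fixed number of randomly chosen terms of a
generalized R\'enyi statistic of size $n$ are asymptotically iid exponential,
so they retain only the mean of the underlying distribution $F$.
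We determine how many terms are needed to recover $F$. On the class of
distributions on the real line with positive mean and finite $L\log L$
moment, a consistent estimator based on $k$ random terms exists if and only
if $k/n^{2/3}\to\infty$. On the half-line the exponent is $1/2$.
For two distributions with the same positive mean, finite third moments and
regular densities, the threshold for telling them apart is either $n^{1/2}$
or $n^{2/3}$, and we give the criterion that decides which.
In an explicit one-parameter family the minimax rate is $n/k^{3/2}$ for
$n^{2/3}\le k\le n/(\log n)^4$.
\end{abstract}

\section{Introduction and main results}

Let $F$ be a distribution on $\R$ with mean $\gamma\in(0,\infty)$ and
characteristic function $\varphi$, and let $Z_1,Z_2,\ldots$ be iid with law
$F$. Kevei and Viharos \cite{KV} introduced the
\emph{generalized R\'enyi statistics}
\[
X_{j,n}=\sum_{l=1}^j\frac{Z_l}{n+1-l},\qquad j=1,\ldots,n.
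\]
For exponential $F$ these are exponential order statistics, by R\'enyi
\cite{Renyi53}. Take a uniform random permutation
$(\delta_1,\ldots,\delta_n)$, independent of the $Z$'s, and let $P^F_{n,k}$
be the law of
\[
(Y_1,\ldots,Y_k)=(X_{\delta_1,n},\ldots,X_{\delta_k,n}).
\]
The main theorem of \cite{KV} says that for fixed $k$ the law $P^F_{n,k}$
converges weakly to that of $k$ independent exponentials with mean $\gamma$.
The $Z$'s may take both signs in that theorem. They are required to be
nonnegative only in the model for heavy-tailed data which \cite{KV} builds
on it.

Thus a few shuffled terms forget everything about $F$ except its mean. We
ask how large $k=k_n$ must be before all of $F$ can be seen again. The
statistician knows $n$ and observes $Y_1,\ldots,Y_k$, but not the $\delta$'s.
For signed $Z$'s the sequence $X_{j,n}$ is not monotone, so even for $k=n$
it is not obvious that $F$ can be recovered.

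Let $\cF$ be the class of distributions with positive mean and
$E|Z_1|\log^+|Z_1|<\infty$, and let $\cF_+$ consist of those concentrated
on $[0,\infty)$. An estimator $\widehat F_n$ is \emph{consistent} on a class
if, for each $F$ in the class, the L\'evy distance between $\widehat F_n$
and $F$ tends to $0$ in $P^F_{n,k_n}$-probability. We always assume
$1\le k_n\le n$.

\begin{theorem}\label{thm:recovery}
{\rm(i)} A consistent estimator on $\cF$ exists if and only if
$k_n/n^{2/3}\to\infty$.

{\rm(ii)} A consistent estimator on $\cF_+$ exists if and only if
$k_n/n^{1/2}\to\infty$.
\end{theorem}

The orders $n^{1/2}$ and $n^{2/3}$ are those at which the sample starts to
contain pairs, respectively triples, of nearby indices. The proof shows that
triples always determine $F$, while pairs need not, and that in the latter
case no other feature of the sample can replace the triples.

The same two exponents govern the comparison of two given distributions.
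We call $F$ and $\widetilde F$ \emph{homometric} if they have the same mean
and
\begin{equation}\label{eq:homometric}
\re\frac1{1-\varphi(t)}=\re\frac1{1-\widetilde\varphi(t)}
\end{equation}
whenever both sides are defined. We call $F$ \emph{regular} if
$E|Z_1|^3<\infty$ and $F$ has a density $g$ such that $xg(x)$ has bounded
variation on $\R$. Uniform, normal and gamma laws are regular. Write
$\dtv(P,Q)=\sup_A|P(A)-Q(A)|$.

\begin{theorem}\label{thm:two}
Let $F\ne\widetilde F$ have the same finite positive mean. Put
$t_n=n^{2/3}$ if they are homometric, and $t_n=n^{1/2}$ otherwise.

{\rm(i)} If $k_n/t_n\to\infty$, then
$\dtv(P^F_{n,k_n},P^{\widetilde F}_{n,k_n})\to1$.

{\rm(ii)} If $k_n/t_n\to0$ and both distributions are regular, then
$\dtv(P^F_{n,k_n},P^{\widetilde F}_{n,k_n})\to0$.
\end{theorem}

Taking $\widetilde F$ exponential shows how far the limit theorem of
\cite{KV} can be extended. Here and below $E_1,E_2,E_3$ are independent
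standard exponentials.

\begin{corollary}\label{cor:iid}
Let $d_n$ be the total variation distance between $P^F_{n,k_n}$ and the law
of $k_n$ iid exponentials with mean $\gamma$. If $F$ is the law of
\[
\tfrac13(2E_1+2E_2-E_3),
\]
then $d_n\to0$ for every $k_n=o(n^{2/3})$. For every nonexponential $F$ with
finite positive mean, $d_n\to1$ when $k_n/n^{2/3}\to\infty$.
\end{corollary}

\smallskip

The closest earlier work, apart from \cite{KV}, concerns thinning and random
sums. R\'enyi \cite{Renyi56} proved that geometric sums are asymptotically
exponential; for rates see Kalashnikov \cite{Kalashnikov} and Pek\"oz and
R\"ollin \cite{PR}. B{\o}gsted and Pitts \cite{BP} estimate the law of the
summands of a random sum, and Antunes and Pipiras \cite{AP} treat thinned
renewal processes. In both, the counting law or the retention probability
is fixed, and the sums themselves are observed. Duval \cite{Duval} studied
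how sparse sampling destroys information about a compound Poisson process.
In our problem the retention probability may vanish, the weights vary, and
the order of the observations is lost.

The word homometric comes from crystallography, where it describes
structures with the same pair correlation, see Patterson \cite{Patterson}.
Baddeley and Silverman \cite{BS} gave a planar point process with the
second-order properties of a Poisson process. The use of triple
correlations to remove such ambiguities is classical for deterministic
signals, see Yellott and Iverson \cite{YI}. We are not aware of an earlier
version of the uniqueness theorem for random walks that we need,
Proposition \ref{prop:unique} below.

\smallskip

Section \ref{sect:stat} describes the estimator, the homometric examples,
and the minimax rate. Section \ref{sect:proofs} contains the proofs.

\section{Statistical inference}\label{sect:stat}

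\subsection{Correlation estimators}

Let $(S_j)_{j\in\mathbb Z}$ be a two-sided random walk with step law $F$ and
$S_0=0$. Its pair and triple correlation measures are
\[
\rho_2=\sum_{j\ne0}P(S_j\in\cdot),\qquad
\rho_3=\sum_{j,l\ne0,\ j\ne l}P\big((S_j,S_l)\in\cdot\big).
\]
By transience, the renewal measure $U=\sum_{j\ge1}F^{*j}$ satisfies
$\sup_xU([x,x+1])<\infty$. Splitting according to the order of the indices,
$\rho_2$ is the sum of $U$ and its reflection, and $\rho_3$ is the sum of six
images of $U\otimes U$ under invertible linear maps. In particular, both are
locally finite and tempered.

\begin{proposition}\label{prop:unique}
Among distributions with finite positive mean, $F$ is determined by
$\gamma$, $\rho_2$ and $\rho_3$.
\end{proposition}

For $d\in\{1,2,3\}$, $k\ge d$, and a nonnegative continuous function $f$ on
$\R^d$ with compact support, put
\[
R_{n,k}(f)=\frac1{n\pi_d}\sum
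f\big(Y_{i_1},n(Y_{i_2}-Y_{i_1}),\ldots,n(Y_{i_d}-Y_{i_1})\big),
\qquad \pi_d=\prod_{j=0}^{d-1}\frac{k-j}{n-j},
\]
where the sum runs over distinct $i_1,\ldots,i_d\le k$. Put also
\[
R_F(f)=\int_0^1\int f(-\gamma\log v,\,y/v)\,\rho_d(dy)\,dv ,
\]
with no inner integral when $d=1$. The values for $d=1$ determine $\gamma$.
Those for $d=2,3$ then determine $\rho_d$, because
\begin{equation}\label{eq:product}
R_F(f)=R_F(f_0)\int f_1\,d\rho_d
\qquad\text{for } f(x,y)=f_0(x)f_1(e^{-x/\gamma}y).
\end{equation}

\begin{proposition}\label{prop:lln}
Let $(F_n)$ be uniformly integrable and converge weakly to a law $F$ with
positive mean. If $k_n^d/n^{d-1}\to\infty$, then $R_{n,k_n}(f)\to R_F(f)$ in
$P^{F_n}_{n,k_n}$-probability.
\end{proposition}

The estimator in Theorem \ref{thm:recovery} is a distribution whose values
$R_F(f)$ nearly match the observed $R_{n,k}(f)$.

\subsection{Homometric distributions}

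A law with positive mean is homometric to the exponential of that mean
exactly when $\re\varphi=|\varphi|^2$, that is, when $|Z_1-Z_2|$ and $|Z_1|$
have the same distribution. Puri and Rubin \cite{PuriRubin} studied this
equation for nonnegative variables. We use signed solutions.

\begin{example}\label{ex:cubic}
For $0\le b\le\sqrt{4/27}$ the polynomial $a^3-a^2+b^2$ has real roots
$a_1\ge a_2\ge0\ge a_3$. Let $F_b$ be the law of $a_1E_1+a_2E_2+a_3E_3$.
Then
\begin{equation}\label{eq:cubic}
\varphi_b(t)=\frac1{1-it-ib^2t^3},\qquad
\frac1{1-\varphi_b(t)}=1+\frac i{t(1+b^2t^2)} .
\end{equation}
These laws are regular, and all are homometric to the standard exponential
$F_0$. They have mean $1$, variance $1$ and third moment $6(1-b^2)$. The
value $b^2=4/27$ gives the law in Corollary \ref{cor:iid}, so that corollary
follows from Theorem \ref{thm:two}.
\end{example}

\begin{example}\label{ex:dense}
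Homometric partners are not special to the exponential law. Let $g$ be a
$C^1$ density with positive mean such that
\[
g(x)\ge c(1+|x|)^{-5},\qquad g(x)+|g'(x)|\le C(1+|x|)^{-5}
\]
for some $c,C>0$. These laws are regular and weakly dense in $\cF$. Take any
odd $C^1$ function $\lambda\ne0$ with compact support, and set
\[
a=\lambda-\lambda*g,\qquad
m=\sum_{j\ge1}(-\varepsilon a)^{*j},\qquad
\widetilde g=g-m+g*m .
\]
The norm $\sup_x(1+|x|)^5(|a(x)|+|a'(x)|)$ is submultiplicative under
convolution, up to a constant. So for small $\varepsilon>0$ the series
converges, $\widetilde g-g$ has norm $O(\varepsilon)$, and $\widetilde g$ is
positive. Denoting Fourier transforms by a hat,
$1-\widetilde\varphi=(1-\varphi)/(1+\varepsilon\widehat a)$ and
$\widehat a(0)=0$. Hence $\widetilde g$ is a regular probability density
with the same mean as $g$, and
\[
\frac1{1-\widetilde\varphi}=\frac1{1-\varphi}+\varepsilon\widehat\lambda .
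\]
Since $\widehat\lambda$ is purely imaginary, the two laws are distinct and
homometric.
\end{example}

\subsection{The minimax rate}

Above the threshold, the number of triples of nearby sampled indices is of
order $k^3/n^2$. In Example \ref{ex:cubic} this is the effective sample size
for estimating $b$, or equivalently the third moment.

\begin{theorem}\label{thm:rate}
Let $\mathcal B=[1/10,1/3]$, let $n^{2/3}\le k_n\le n/(\log n)^4$ for large
$n$, and put $\varepsilon_n=n/k_n^{3/2}$. There is a $c>0$ such that every
sequence of estimators satisfies
\[
\liminf_{n\to\infty}\ \sup_{b\in\mathcal B}
P^{F_b}_{n,k_n}\big(|\widehat b_n-b|\ge c\varepsilon_n\big)\ge\frac14 .
\]
On the other hand, there are estimators with
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup_{b\in\mathcal B}
P^{F_b}_{n,k_n}\big(|\widehat b_n-b|\ge x\varepsilon_n\big)=0 .
\]
\end{theorem}

\section{Proofs}\label{sect:proofs}

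We write $k=k_n$, $p=k/n$ and $G=\varphi/(1-\varphi)$. Objects belonging to
$\widetilde F$ carry a tilde. The constants $c,C$ may change from line to
line. We first prove the positive results, and then the lower bounds.

\medskip
\noindent\emph{Proof of Proposition \ref{prop:unique}.}\
As $r\uparrow1$, the measures $U_r=\sum_{j\ge1}r^jF^{*j}$ increase to $U$, so
$U_r\to U$ and $U_r\otimes U_r\to U\otimes U$ as tempered distributions. The
transforms $r\varphi/(1-r\varphi)$ converge to $G$ locally uniformly on
$\{\varphi\ne1\}$. Hence on this open set
\begin{equation}\label{eq:rho2}
\widehat\rho_2=2\re G .
\end{equation}
Put $t_3=-t_1-t_2$ and $B=\im G$. Summing over the six orders of the
indices, we get in the same way
\[
\widehat\rho_3(t_1,t_2)=\sum_{j\ne l}G(-t_j)G(t_l)
=2\sum_{j<l}\big[\re G(t_j)\re G(t_l)+B(t_j)B(t_l)\big]
\]
on the open set where $\varphi(t_j)\ne1$ for $j=1,2,3$.

Suppose that $F$ and $\widetilde F$ share $\gamma,\rho_2,\rho_3$. The sets
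$\{\varphi=1\}$ and $\{\widetilde\varphi=1\}$ are discrete subgroups of
$\R$. Let $t_*\in(0,\infty]$ be the least positive point of their union. As
$B$ is odd, the expression
\[
B(s)\big(B(t)-B(t+s)\big)-B(t)B(t+s)
\]
is the same for both laws when $0<t<t_*$ and $s>0$ is small. We let
$s\to0$, as one does for the functional equation of Calogero
\cite{Calogero}. Since the mean is finite, $B$ is $C^1$ on $(0,t_*)$ and
$sB(s)\to1/\gamma$. Therefore
\[
B'+\gamma B^2=\widetilde B'+\gamma\widetilde B^2\qquad\text{on }(0,t_*).
\]
The function $y(t)=t(B(t)-\widetilde B(t))$ thus satisfies $y(0+)=0$ and
\[
y'=\big(t^{-1}-\gamma(B+\widetilde B)\big)y .
\]
The coefficient is $(-1+o(1))/t$ as $t\downarrow0$. So $y^2$ is
nonincreasing near $0$, and hence vanishes there. By linearity $y=0$ on
$(0,t_*)$. Together with \eqref{eq:rho2} this gives $G=\widetilde G$, and so
$\varphi=\widetilde\varphi$, on $(0,t_*)$. If $t_*<\infty$, then by
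continuity $\varphi(t_*)=\widetilde\varphi(t_*)=1$, and both functions have
period $t_*$. In either case $F=\widetilde F$.
\qed\medskip

\noindent\emph{Proof of Proposition \ref{prop:lln}.}\
Let $f$ vanish outside $[-A,A]^d$, and let $n\ge A$. The $Z$'s have law
$F_n$, their partial sums are $S_l$, and $\gamma$ is the mean of $F$. Write
$X_j=X_{j,n}$ and $v_j=(n+1-j)/n$. Call a $d$-tuple of distinct indices
\emph{active} if its term in $R_{n,n}(f)$ is nonzero.

\emph{Location of the points.} Put
$M_\varepsilon=\sup_{l\ge0}(|S_l-l\gamma|-\varepsilon l)$. Since $S_l/l$ is
a reversed martingale,
\[
P\Big(\sup_{l\ge L}|S_l/l-\gamma|>\varepsilon\Big)
\le\varepsilon^{-1}E|S_L/L-\gamma| .
\]
By uniform integrability the right side converges, as $n\to\infty$, to its
value under $F$, which is small for large $L$. Hence $M_\varepsilon=O_P(1)$.
Summation by parts in $X_{n+1-m}=\sum_{l=m}^nZ_{n+1-l}/l$ gives
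\begin{equation}\label{eq:location}
|X_{n+1-m}-\gamma H_m|\le\varepsilon(2+H_m)+2M'_\varepsilon/m,
\qquad H_m=\sum_{l=m}^n\frac1l,
\end{equation}
for all $m\le n$, where $M'_\varepsilon$ is a copy of $M_\varepsilon$.

Fix $\eta\in(0,1)$ with $\frac\gamma2\log\frac1\eta>A+2+\gamma$, and let
$n'=\lceil(1-\eta)n\rceil$. Apply \eqref{eq:location} with
$\varepsilon=\gamma/2$, separately for $m\le\sqrt n$ and
$\sqrt n<m\le\eta n$. With probability tending to $1$, we get $X_j>A+1$ for
all $j>n'$. Then all active tuples have indices at most $n'$, and we
consider only such tuples from now on. As $\varepsilon$ is arbitrary,
\eqref{eq:location} also gives
\begin{equation}\label{eq:bulk}
\max_{j\le n'}|X_j+\gamma\log v_j|\to0\qquad\text{in probability.}
\end{equation}

\emph{Distant indices.} The weights $1/v_j$, $j\le n'$, increase and lie in
$[1,1/\eta]$. Summation by parts, now with $\varepsilon=\gamma\eta/4$, shows
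that for $i<i+l\le n'$
\begin{equation}\label{eq:escape}
n(X_{i+l}-X_i)=\sum_{s=1}^l\frac{Z_{i+s}}{v_{i+s}}
\ge\frac{\gamma l}2-\frac{2M^{(i)}}\eta ,
\end{equation}
where $M^{(i)}$ is the copy of $M_\varepsilon$ built from
$Z_{i+1},Z_{i+2},\ldots$.

Consider the $O(n)$ intervals $I=[4Aa/n,4A(a+2)/n]$, $a\in\mathbb Z$, that
meet $[-A,A]$. The points of an active tuple lie in one such interval, and
so do the points of two active tuples with a common index. Let $N(I)$ be the
number of $j\le n'$ with $X_j\in I$. By \eqref{eq:escape} and the strong
Markov property, after a visit to $I$ the conditional probability of another
visit at least $L$ steps later is at most
\[
\alpha_{n,L}=P\big(2M_\varepsilon/\eta\ge\gamma L/2-8A\big),\qquad
\lim_{L\to\infty}\limsup_{n\to\infty}\alpha_{n,L}=0 .
\]
Thus $P(N(I)>sL_0)\le2^{-s}$ for some fixed $L_0$, all $s=1,2,\ldots$ and
all large $n$. So every moment of $N(I)$ is bounded, uniformly in $I$ and
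large $n$. By the Cauchy--Schwarz inequality, the tuples containing two
indices more than $L$ apart contribute at most $C\alpha_{n,L}^{1/2}$ to
$R_{n,n}(f)$ in expectation.

\emph{Nearby indices.} Fix distinct nonzero $j_2,\ldots,j_d\in[-L,L]$, and
consider the tuples $(i,i+j_2,\ldots,i+j_d)$ with $L<i\le n'-L$. The other
$O(L)$ values of $i$ are negligible. We have
\begin{equation}\label{eq:freeze}
E\big|n(X_{i+j}-X_i)-(S_{i+j}-S_i)/v_i\big|\le CL^2/n,\qquad |j|\le L .
\end{equation}
By this, \eqref{eq:bulk} and the uniform continuity of $f$, the $i$th term
may be replaced by
\[
f\big(-\gamma\log v_i,(S_{i+j_2}-S_i)/v_i,\ldots,(S_{i+j_d}-S_i)/v_i\big),
\]
with a mean error that is $o(1)$ uniformly in $i$. These variables are
bounded and $2L$-dependent. Their sum divided by $n$ has variance $O(L/n)$,
and its mean tends to
\[
\int_0^1E_Ff(-\gamma\log v,S_{j_2}/v,\ldots,S_{j_d}/v)\,dv ;
\]
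the integrand vanishes for $v\le\eta$. Summing over $j_2,\ldots,j_d$ and
letting $L\to\infty$, we obtain $R_{n,n}(f)\to R_F(f)$ in probability.

\emph{Subsampling.} Given the $Z$'s, the mean of $R_{n,k}(f)$ is
$R_{n,n}(f)$. The events that two tuples are sampled have nonpositive
covariance if the tuples are disjoint, and covariance at most $\pi_d$
otherwise. The conditional variance is therefore at most
$Cn^{-2}\pi_d^{-1}\sum_IN(I)^{2d}$. Consequently
\begin{equation}\label{eq:subsample}
R_{n,k}(f)-R_{n,n}(f)=O_P\big((n^{d-1}/k^d)^{1/2}\big),
\end{equation}
which completes the proof.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:two} (i).}\
If the laws are not homometric, then $\rho_2\ne\widetilde\rho_2$ by
\eqref{eq:rho2}. In any case $\rho_d\ne\widetilde\rho_d$ for $d=2$ or $d=3$,
by Proposition \ref{prop:unique}. By \eqref{eq:product} and Proposition
\ref{prop:lln}, some statistic $R_{n,k}(f)$ converges in probability to
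different constants under the two laws.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:recovery}, sufficiency.}\
Choose a sequence $(f^{(j)})$ of test functions as above, whose members
defined on $\R^d$ determine Radon measures on $\R^d$, for $d=1,2,3$. Put
$\mathbf R_n=(R_{n,k}(f^{(j)}))_j$ and $\mathbf R(F)=(R_F(f^{(j)}))_j$, and
let $D$ metrize coordinatewise convergence. The class $\cF$ is the
increasing union of the weakly compact, uniformly integrable sets
\[
K_m=\{F:\ \gamma\ge1/m,\ E|Z_1|\log^+|Z_1|\le m\}.
\]
The map $\mathbf R$ is injective by Proposition \ref{prop:unique}.

It is also continuous on $K_m$. Indeed, let $F^{(j)}\to F$ in $K_m$. Choose
$n_j\uparrow\infty$ so that, under $F^{(j)}$, the distance
$D(\mathbf R_{n_j},\mathbf R(F^{(j)}))$ exceeds $1/j$ with probability less
than $1/j$. Under the same laws $\mathbf R_{n_j}\to\mathbf R(F)$ by
Proposition \ref{prop:lln}, so $\mathbf R(F^{(j)})\to\mathbf R(F)$.

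By compactness, the convergence in Proposition \ref{prop:lln} is then
uniform on $K_m$. So there are positive numbers $\epsilon_{n,m}$, tending to
$0$ for each fixed $m$, with
\[
\sup_{F\in K_m}P^F_{n,k}
\big(D(\mathbf R_n,\mathbf R(F))>\epsilon_{n,m}\big)\to0 .
\]
Fix a dense sequence in each $K_m$. Let $\widehat m$ be the least $m$ for
which this sequence has a member $F'$ with
$D(\mathbf R_n,\mathbf R(F'))<2\epsilon_{n,m}$, and let $\widehat F_n$ be
the first such member. If there is no such $m$, use any fixed law. If
$F\in K_m$, then with probability tending to $1$ we have $\widehat m\le m$,
and so
\[
\widehat F_n\in K_m,\qquad
D(\mathbf R(\widehat F_n),\mathbf R(F))\le3\max_{l\le m}\epsilon_{n,l}.
\]
A continuous injection on a compact set has a continuous inverse, so
$\widehat F_n$ is consistent.

On $\cF_+$ the measure $\rho_2$ determines $U$, and hence $\rho_3$. The same
construction then works with $K_m\cap\cF_+$ and $d=1,2$, for which
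$k/\sqrt n\to\infty$ suffices.
\qed\medskip

We turn to the lower bounds. By scaling, assume $\gamma=1$. Let $\cM$ be the
Banach algebra of Fourier transforms of finite complex measures. We write
$\|\cdot\|$ for the total variation norm, both of a measure and of its
transform. This norm is invariant under dilations. Let $\tau_y$ denote the
shift of a measure by $y$.

For $q\in(0,1]$, let $\nu_q$ be the law of $qS_N$, where $N$ is independent
of the walk and geometric on $\{1,2,\ldots\}$ with mean $1/q$. Let $\nu_0$
be standard exponential. With $\theta(s)=G(s)-i/s$, direct calculation
gives, for regular $F$,
\begin{equation}\label{eq:nu}
\frac1{1-\widehat\nu_q(t)}=1+\frac it+q\theta(qt),\qquad t\ne0,
\end{equation}
the last term being $0$ for $q=0$. Hence, for two regular laws with mean $1$,
\begin{equation}\label{eq:resolvent}
\widehat\nu_q(t)-\widehat{\widetilde\nu}_{q'}(t)
=\big[q\theta(qt)-q'\widetilde\theta(q't)\big]
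\big(1-\widehat\nu_q(t)\big)\big(1-\widehat{\widetilde\nu}_{q'}(t)\big).
\end{equation}
The next lemma uses the Banach algebra method of renewal theory, see Rogozin
\cite{Rogozin}.

\begin{lemma}\label{lemma:wiener}
If $F$ is regular with mean $1$, then $\theta$, $\theta'$ and
$(s\theta(s))'$ extend to elements of $\cM$. Moreover, for $q,q'\in[0,1]$
and $y\in\R$,
\begin{equation}\label{eq:lipschitz}
\|\nu_q-\nu_{q'}\|\le C|q-q'|,\qquad
\|\tau_y\nu_q-\nu_q\|\le C(q+|y|).
\end{equation}
\end{lemma}

\noindent\emph{Proof.}\ Put
\begin{align*}
\chi_1(s)&=\frac{\varphi(s)-1}{is}=E\int_0^{Z_1}e^{isx}dx,\\
\chi_2(s)&=\frac{\chi_1(s)-1}{is}=E\int_0^{Z_1}(Z_1-x)e^{isx}dx .
\end{align*}
As $E|Z_1|^3<\infty$, the functions $\varphi,\chi_1,\chi_2$ and their
derivatives are transforms of integrable functions. Let
\[
w_1=(1-is)\chi_1=1-\varphi+\chi_1,\qquad
w_2=(1-is)\chi_2=1-\chi_1+\chi_2 .
\]
Then $\theta=w_2/w_1-1$, and $w_1$ has no real zero. Wiener's lemma states
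that if $a$ is integrable and $1+\widehat a$ has no real zero, then
$1/(1+\widehat a)\in\cM$. Hence $1/w_1$, $\theta$ and $\theta'$ belong to
$\cM$.

Next, $s\varphi'\in\cM$ because $xg(x)$ is integrable and has bounded
variation. Also $s\chi_1'=-i\varphi'-\chi_1$ and
$s\chi_2'=-i\chi_1'-\chi_2$. Thus $sw_1',sw_2'\in\cM$, and so
$\kappa=(s\theta)'\in\cM$.

Since $\partial_q[q\theta(qt)]=\kappa(qt)$, formula \eqref{eq:resolvent}
with $\widetilde F=F$ gives $\|\nu_q-\nu_{q'}\|\le4\|\kappa\|\,|q-q'|$. The
second bound follows from the first with $q'=0$, as
$\|\tau_y\nu_0-\nu_0\|\le2|y|$.
\qed\medskip

Let $J_1<\cdots<J_k$ be the sampled indices $\delta_1,\ldots,\delta_k$ in
increasing order. Put $J_0=0$, $X_{0,n}=0$, $r_i=k+1-i$, and
\[
T_i=r_i(X_{J_i,n}-X_{J_{i-1},n}),\qquad T=(T_1,\ldots,T_k).
\]
For probability measures let $h(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$. Recall
that $h$ is convex, $\sqrt h$ is a metric, and $h\le\dtv\le\sqrt{2h}$.

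\begin{lemma}\label{lemma:iid}
Let $F$ be regular with mean $1$. It may depend on $n$, provided that the
constant in \eqref{eq:lipschitz} does not. Assume that either

{\rm(a)} $k=o(n^{2/3})$, or

{\rm(b)} $p\log n\to0$, and $h(\nu_q,\nu_p)\le C(\sqrt q-\sqrt p)^2$ for all
$q\in(0,1]$ and all large $n$.

\noindent Then the total variation distance between the law of $T$ and
$\nu_p^{\otimes k}$ tends to $0$.
\end{lemma}

\noindent\emph{Proof.}\
Reveal the indices $1,\ldots,n$ in turn. Given the earlier choices, $j$ is
sampled with probability $q_j=\#\{l:J_l\ge j\}/(n+1-j)$. For
$J_{i-1}<j\le J_i$ this equals $r_i/(n+1-j)$, so
\[
T_i=\sum_{j=J_{i-1}+1}^{J_i}q_jZ_j .
\]
The weights here are the stopping probabilities, just as in the definition
of $\nu_q$. Let $p_i=r_i/(n-J_{i-1})$ be the first weight. Let $\mu_i$ be
the conditional law of $T_i$ given $J_1,\ldots,J_{i-1}$ and
$Z_j$, $j\le J_{i-1}$.

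Work under this conditioning. Write $c_1=p_i<c_2<\cdots<c_m=1$ for the
successive possible weights, and $N=J_i-J_{i-1}$. Let $\mu^{(l)}$ be the law
obtained by keeping the weight and the stopping probability equal to $c_l$
from the $l$th step on. Then $\mu^{(1)}=\nu_{p_i}$ and $\mu^{(m)}=\mu_i$.
The difference $\mu^{(l+1)}-\mu^{(l)}$ is the convolution of
$\nu_{c_{l+1}}-\nu_{c_l}$ with a positive measure of mass $P(N>l)$. By
\eqref{eq:lipschitz}, $\|\mu_i-\nu_{p_i}\|\le CE(c_N-c_1)$. Removing the
conditioning,
\begin{equation}\label{eq:mu}
E\|\mu_i-\nu_{p_i}\|\le CE(q_{J_i}-p_i).
\end{equation}

The sequence $(q_{j+1})_{0\le j<n}$ is a martingale, so $Ep_i=p$ by optional
stopping. For $i<k$ we have $q_{J_i}\le p_{i+1}r_i/(r_i-1)$, while
$Eq_{J_k}\le p\sum_{j\le n}1/j$. Hence the sum of \eqref{eq:mu} over $i$ is
$O(p\log n)$.

Further, $E(n+1-J_{i-1})=(r_i+1)(n+1)/(k+1)\le(r_i+1)/p$, which gives
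\[
E\frac{(p_i-p)^2}{p_i}=p^2E\frac1{p_i}-p\le\frac p{r_i}.
\]
It follows that $E|p_i-p|\le p/\sqrt{r_i}$ and
$E(\sqrt{p_i}-\sqrt p)^2\le p/r_i$. So $\sum_iEh(\nu_{p_i},\nu_p)$ is
$O(p\sqrt k)$ in case (a), and $O(p\log n)$ in case (b). In both cases
$\sum_iEh(\mu_i,\nu_p)\to0$.

We finish with a standard Hellinger process argument, cf.\ \cite{KLS}. Let
$\bar\mu_i$ be the conditional law of $T_i$ given $T_1,\ldots,T_{i-1}$, and
$h_i=h(\bar\mu_i,\nu_p)$. By convexity $E\sum_ih_i\to0$. Fix
$\varepsilon\in(0,1)$. Define a law $P'$ on $\R^k$ by using the kernel
$\mu_i'=\bar\mu_i$ as long as $h_1+\cdots+h_i\le\varepsilon$, and
$\mu_i'=\nu_p$ afterwards. Its distance from the law of $T$ is at most
$P(\sum_ih_i>\varepsilon)\to0$. The numbers $h_i'=h(\mu_i',\nu_p)$ have sum
at most $\varepsilon$ on every path. Now $1-h(P',\nu_p^{\otimes k})$ is the
mean of $\prod_i(1-h_i')$ under the probability kernels
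$\sqrt{d\mu_i'\,d\nu_p}/(1-h_i')$, so it is at least $1-\varepsilon$. Thus
$\dtv(P',\nu_p^{\otimes k})\le\sqrt{2\varepsilon}$, and $\varepsilon$ was
arbitrary.
\qed\medskip

The observations are the points $V_i=\sum_{l\le i}T_l/r_l$ in an independent
uniform random order. Hence the probability of any event concerning them has
the form $E\Phi(T)$, where $0\le\Phi\le1$ is a symmetric function of
$V_1,\ldots,V_k$ not depending on $F$. For $1<i<k$, exchanging $V_{i-1}$ and
$V_i$ changes only $(T_{i-1},T_i,T_{i+1})$, by the map
\begin{equation}\label{eq:swap}
\sigma_i(x,y,z)=\big(x+(1+1/r_i)y,\ -y,\ z+(1-1/r_i)y\big).
\end{equation}
This involution preserves Lebesgue measure and leaves $\Phi$ invariant. The
gain from $n^{1/2}$ to $n^{2/3}$ comes from this invariance.

\medskip
\noindent\emph{Proof of Theorem \ref{thm:two} (ii).}\
By \eqref{eq:resolvent},
$\|\nu_p-\widetilde\nu_p\|\le4p\|\theta-\widetilde\theta\|$. So Lemma
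\ref{lemma:iid} gives, for $k=o(n^{2/3})$,
\begin{equation}\label{eq:crude}
\dtv(P^F_{n,k},P^{\widetilde F}_{n,k})
\le2\|\theta-\widetilde\theta\|\,k^2/n+o(1).
\end{equation}
This settles the nonhomometric case.

Suppose that the laws are homometric. Then $\theta-\widetilde\theta$ is
purely imaginary, and therefore odd. By Lemma \ref{lemma:wiener} it is the
transform of a finite odd signed measure $\lambda$, and
$\int|y|\,|\lambda|(dy)<\infty$ because its derivative lies in $\cM$. Let
$\lambda_p$ be the image of $\lambda$ under $y\mapsto py$. Since
$\lambda(\R)=0$, \eqref{eq:lipschitz} gives
\[
\|\lambda_p*\nu_p\|\le\int\|\tau_{py}\nu_p-\nu_p\|\,|\lambda|(dy)\le Cp,
\]
and likewise for $\widetilde\nu_p$. Expanding the product in
\eqref{eq:resolvent}, we find
\begin{equation}\label{eq:odd}
\|\nu_p-\widetilde\nu_p-p\lambda_p\|\le Cp^2 .
\end{equation}

Integrate $\Phi$ against
\[
\nu_p^{\otimes k}-\widetilde\nu_p^{\otimes k}
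=\sum_{i=1}^k\widetilde\nu_p^{\otimes(i-1)}\otimes(\nu_p-\widetilde\nu_p)
\otimes\nu_p^{\otimes(k-i)} .
\]
The terms $i=1$ and $i=k$ contribute $O(p)$. For $1<i<k$, let $\Phi_i(y)$ be
the integral of $\Phi$ over all coordinates but the $i$th, which is set to
$y$. Invariance under \eqref{eq:swap}, and the shift bound in
\eqref{eq:lipschitz} for the coordinates $i-1$ and $i+1$, give
\[
|\Phi_i(y)-\Phi_i(-y)|\le C(p+|y|).
\]
As $\lambda_p$ is odd,
\[
\Big|\int\Phi_i\,d\lambda_p\Big|
=\frac12\Big|\int\big(\Phi_i(y)-\Phi_i(-y)\big)\lambda_p(dy)\Big|\le Cp .
\]
By \eqref{eq:odd}, the $i$th term contributes $O(p^2)$. These bounds are
uniform in $\Phi$. Thus Lemma \ref{lemma:iid} yields
\[
\dtv(P^F_{n,k},P^{\widetilde F}_{n,k})\le C(kp^2+p)+o(1),
\]
and $kp^2=k^3/n^2\to0$.
\qed\medskip

For the family in Example \ref{ex:cubic} we need a bound that remains useful
above the threshold. We get it by applying the same symmetry to the score.

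\begin{lemma}\label{lemma:fisher}
If $p\log n\to0$, then uniformly in $b,b'\in\mathcal B$,
\[
\dtv(P^{F_b}_{n,k},P^{F_{b'}}_{n,k})\le C|b-b'|\sqrt{kp^2+p}+o(1),
\]
where $C$ is an absolute constant.
\end{lemma}

\noindent\emph{Proof.}\
By \eqref{eq:cubic} and \eqref{eq:nu}, the law $\nu_q$ belonging to $F_b$ is
$F_{qb}$. Lemma \ref{lemma:wiener} for $F_{1/3}$ therefore gives
\begin{equation}\label{eq:family}
\|F_\beta-F_{\beta'}\|\le C|\beta-\beta'|,\qquad
\|\tau_yF_\beta-F_\beta\|\le C(\beta+|y|)
\end{equation}
for $\beta,\beta'\in[0,1/3]$. In particular \eqref{eq:lipschitz} holds
uniformly in $b\in\mathcal B$.

Let $\beta>0$ be small. The roots of $a^3-a^2+\beta^2$ are analytic in
$\beta$ near $0$, with $a_1=1+O(\beta^2)$, $a_2=\beta+O(\beta^2)$ and
$a_3=-\beta+O(\beta^2)$. By partial fractions, $F_\beta$ has density
\begin{equation}\label{eq:density}
g_\beta(x)=
\begin{cases}
\dfrac{e^{-x/a_1}}{3a_1-2}-\dfrac{e^{-x/a_2}}{2-3a_2},&x>0,\\[3mm]
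\dfrac{e^{-x/a_3}}{2-3a_3},&x<0.
\end{cases}
\end{equation}
Write $g=g_\beta$ and $\dot g=\beta\,\partial_\beta g_\beta$. Then
$g(x)\ge\frac13e^{-1.1|x|/\beta}$ for $x\ne0$, and
$g(x)\ge\frac13e^{-x/a_1}$ for $x>0$. Differentiating \eqref{eq:density}
gives $\dot g=\omega+\zeta$, where
\[
\omega(x)=-\frac x{2\beta}e^{-|x|/\beta},\qquad
|\zeta(x)|\le C\beta e^{-0.9|x|/\beta}
+C\beta^2(1+x)e^{-x/a_1}\mathbb I(x>0).
\]
Note that $\omega$ is odd. These bounds imply
\begin{equation}\label{eq:information}
\int\zeta^2/g\le C\beta^3,\qquad\int\dot g^2/g\le C\beta .
\end{equation}

By \eqref{eq:information}, the $L^2$ norm of $\partial_\beta\sqrt{g_\beta}$
is $O(\beta^{-1/2})$. Integration gives
$h(F_{qb},F_{pb})\le C(\sqrt q-\sqrt p)^2$ for $q\le2p$. For $q>2p$ the same
bound follows from \eqref{eq:family}. So Lemma \ref{lemma:iid} (b) applies
along any sequence $b_n\in\mathcal B$. At the cost of a uniform $o(1)$, we
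may take the $T_i$ iid with density $g_\beta$, where $\beta=pb$. Then
\[
b\,\partial_bE\Phi(T)=\sum_{i=1}^kE\big[\Phi(T)\,(\dot g/g)(T_i)\big].
\]

For $1<i<k$, let $\xi_i$ be the conditional expectation of $(\dot g/g)(T_i)$
given the $\sigma_i$-orbit of $(T_{i-1},T_i,T_{i+1})$. For $i\in\{1,k\}$ put
$\xi_i=(\dot g/g)(T_i)$. By the invariance of $\Phi$, the last sum equals
$E[\Phi(T)\sum_i\xi_i]$. The $\xi_i$ are centered and $2$-dependent, so
\begin{equation}\label{eq:score}
|b\,\partial_bE\Phi(T)|^2\le5\sum_iE\xi_i^2 .
\end{equation}
The terms $i\in\{1,k\}$ are $O(\beta)$ by \eqref{eq:information}.

Let $1<i<k$. The part of $\xi_i$ coming from $\zeta$ has second moment
$O(\beta^3)$. Write $\sigma_i(x,y,z)=(x',-y,z')$, $W=g(x)g(z)$ and
$W'=g(x')g(z')$. Since $\omega$ is odd, the part coming from $\omega$ is
\[
\frac{\omega(y)(W-W')}{g(y)W+g(-y)W'} .
\]
Its second moment equals
\begin{align*}
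\frac12\iiint\frac{\omega(y)^2(W-W')^2}{g(y)W+g(-y)W'}\,dx\,dy\,dz
&\le\int\frac{\omega(y)^2}{\min\{g(y),g(-y)\}}\iint|W-W'|\,dx\,dz\,dy\\
&\le C\int\frac{y^2}{\beta^2}e^{-0.9|y|/\beta}(\beta+|y|)\,dy
\le C\beta^2,
\end{align*}
where we used \eqref{eq:family}. So the right side of \eqref{eq:score} is at
most $C(kp^2+p)$, uniformly in $\Phi$. Integrating from $b$ to $b'$ proves
the lemma.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:recovery}, necessity.}\
A consistent estimator forces
$\dtv(P^F_{n,k},P^{\widetilde F}_{n,k})\to1$ for any two distinct members of
the class.

(i) Suppose $k_n\le Kn^{2/3}$ along a subsequence. Choose distinct
$b,b'\in\mathcal B$ with $C|b-b'|K^{3/2}\le1/2$. By Lemma
\ref{lemma:fisher}, the distance for $F_b$ and $F_{b'}$ is at most
$1/2+o(1)$ along this subsequence.

(ii) Suppose $k_n\le K\sqrt n$ along a subsequence. Let $F$ be the law of
$aE_1+(1-a)E_2$ with $0<a<1$, and put $c=a(1-a)$. Then
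$\theta(s)=-c/(1-ics)$, which has norm $c$. For the standard exponential
$\widetilde\theta=0$. By \eqref{eq:crude} the distance is at most
$2cK^2+o(1)$ along the subsequence, and $2cK^2<1$ for small $a$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:rate}.}\
We have $kp^2=\varepsilon_n^{-2}\ge1$. Take $b=1/10$ and
$b'=b+2c\varepsilon_n$. For small $c$ and large $n$, Lemma
\ref{lemma:fisher} bounds the distance between the two laws of the sample by
$1/2$. The events $|\widehat b_n-b|<c\varepsilon_n$ and
$|\widehat b_n-b'|<c\varepsilon_n$ are disjoint. So the two error
probabilities add up to at least $1/2$, which proves the lower bound.

For the upper bound we compute $\rho_3$. The measure
$\sum_{j\ge1}(1-q)^{j-1}F_b^{*j}$ has density $g_{qb}(qx)$. Letting
$q\downarrow0$ in \eqref{eq:density}, we see that $U$ has density $u(x/b)$,
where
\[
u(x)=\tfrac12e^{x}\quad(x<0),\qquad u(x)=1-\tfrac12e^{-x}\quad(x\ge0).
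\]
Sum over the six orders of the indices and use $u(x)+u(-x)=1$. This shows
that $\rho_3$ has density $1+\psi(y/b)$, where
\[
\psi(y_1,y_2)=2u(y_1)u(y_2-y_1)u(-y_2)+2u(-y_1)u(y_1-y_2)u(y_2).
\]
The function $\psi$ is positive. It decays exponentially, since the three
arguments in each product add up to $0$.

Take smooth nonnegative compactly supported functions $f_0$ on $\R$ and
$f_1$ on $\R^2$, with $\int_0^\infty f_0(x)e^{-x}dx=1$ and $f_1=1$ near the
origin. Put $f(x,y)=f_0(x)f_1(e^{-x}y/K)$. By \eqref{eq:product},
\[
\ell(b):=R_{F_b}(f)=K^2\int f_1+b^2\int f_1(by/K)\psi(y)\,dy .
\]
As $K\to\infty$, $\ell'(b)\to2b\int\psi$ uniformly on $\mathcal B$. Fix $K$
so that $\min_{\mathcal B}\ell'>0$, and let $\widehat b_n$ minimize
$|R_{n,k}(f)-\ell(b)|$ over $\mathcal B$. By compactness it is enough to
show that $R_{n,k}(f)-\ell(b_n)=O_P(\varepsilon_n)$ under $F_{b_n}$, for
every convergent sequence $b_n\in\mathcal B$. By \eqref{eq:subsample}, we
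may replace $R_{n,k}$ by $R_{n,n}$.

Follow the proof of Proposition \ref{prop:lln} with
$L=\lceil(\log n)^2\rceil$. The laws $F_b$ have a uniformly bounded
exponential moment, so $P(M_\varepsilon>x)\le Ce^{-cx}$. By
\eqref{eq:escape}, with probability tending to $1$ no active tuple contains
two indices more than $L$ apart. The terms of $\rho_3$ with an index outside
$[-L,L]$ contribute at most $C\sum_{l>L}lP(|S_l|\le A)=O(1/n)$ to
$\ell(b_n)$.

There remain $O(L^2)$ pairs $(j_2,j_3)$. The function $f$ is Lipschitz, and
$E|X_i+\log v_i|=O(n^{-1/2})$ for $i\le n'$ since $\var X_i=O(1/n)$.
Together with \eqref{eq:freeze}, this bounds the mean replacement error for
each pair by $O(n^{-1/2})$. The resulting average has standard deviation
$O(\sqrt{L/n})$, and its mean differs from the corresponding integral under
$F_{b_n}$ by $O(L/n)$. Altogether
\[
R_{n,n}(f)-\ell(b_n)=O_P\big(n^{-1/2}(\log n)^5\big).
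\]
Since $\varepsilon_n\ge n^{-1/2}(\log n)^6$, the theorem follows.
\qed

\end{document}
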